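# For Computable Universal Multiclass Online Learning, Bandit Feedback and Full Supervision are Not Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Shaeiri, and Wang (2025) proved that a concept class can be learned with finitely many mistakes under bandit feedback exactly when it can be so learned under full supervision. We ask whether this remains true when the learner has to be a computer program. It fails already with three labels, and we determine exactly how much additional computational power repairs it.

(1) With finitely many labels, at least three, an oracle restores the equivalence if and only if it is high or of PA degree. Without such an oracle, deterministic bandit learners can be forced to err in every round, and the optimal almost sure guarantee for randomized ones is $o(\sqrt T)$ mistakes. (2) With infinitely many labels, exactly the high oracles restore it. (3) With $k\ge3$ labels, a supervised mistake bound $d$ is known to give a bandit mistake bound $O(dk\log k)$. For programs, the worst case is instead $(k-1)^{\Theta(d)}$, even for computably listed classes, and exactly the oracles of PA degree remove the exponential dependence. In the agnostic setting, by contrast, the equivalence holds for programs without any oracle.

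**Keywords:** Online Learning, Universal Learning, Bandit Feedback, Multiclass Learning, Computability

## 1. Introduction

Suppose that a company routes incoming messages to its departments using a learning program. Staff tell the program the correct department after each decision, and the program is guaranteed to stop making errors eventually. To save effort, the staff now wish to report only whether each decision was right. Can the program be rewritten so that the guarantee survives?

This is the passage from *full supervision* to *bandit feedback* in multiclass online learning. The guarantee is that of *universal* learning (Bousquet, Hanneke, Moran, van Handel, and Yehudayoff, 2021): finitely many mistakes on every sequence whose prefixes are consistent with a concept class. Hanneke, Shaeiri, and Wang (2025) showed that, for countable label spaces, the two kinds of feedback make the same classes learnable. They gave two reductions, and both run the supervised learner on guesses of the unseen labels.

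If a learner is an abstract function, wrong guesses are harmless. A program, however, is only promised to answer on data consistent with the class. After a wrong guess it may run forever, and waiting does not distinguish this from a correct guess followed by a long computation. With two labels nothing has to be guessed, so the difficulty does not appear in the existing, binary, theory of computable online learning.

We show that no other reduction avoids this difficulty. We then measure it in two ways: by the oracles that overcome it, and by the number of mistakes that it causes in their absence.

### 1.1. Related Work and Backgrounds

**Bandit Feedback.** Mistake bounds under bandit feedback were studied by Auer and Long (1999) and Daniely, Sabato, Ben-David, and Shalev-Shwartz (2011). With $k$ labels, the worst ratio between the bandit and supervised mistake bounds is $\Theta(k\log k)$ for deterministic learners (Long, 2017; Geneson, 2021). It is $O(k)$ for randomized learners (Filmus, Hanneke, Mehalel, and Moran, 2024). These results, like the universal equivalence, place no computability requirement on the learner.

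**Computable Online Learning.** Hasrati and Ben-David (2023) and Delle Rose, Kozachinskiy, and Steifer (2025) studied mistake bounds for learners that must halt on realizable inputs. The closest work to ours is that of Kalociński and Steifer (2025). They showed that universal online learnability does not imply its computable version, and they characterized computable agnostic learnability. These works concern binary labels. Our Theorem 5 extends the agnostic characterization to countably many labels and to bandit feedback. To our knowledge, the two kinds of feedback have not previously been compared for computable learners.

**Inductive Inference.** Predicting computable functions by enumeration goes back to Bārzdiņš and Freivalds (1972). From Blum and Blum (1975) we borrow the locking argument, self-describing functions, and the idea of playing these against functions of finite support. Adleman and Blum (1991) showed that exactly the high oracles allow all computable functions to be identified in the limit. The facts about oracles that we use are due to Martin (1966), Jockusch (1972, 1989), and Jockusch and Soare (1972).

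### 1.2. Overview of the Main Results

#### 1.2.1. COMPUTABLE LEARNING FRAMEWORK

The instance space is $\mathbb N$. The label space $\mathcal Y$ is $\{0,\dots,k-1\}$ or $\mathbb N$. A learner for a class $\mathcal C$ is a program that produces its predictions whenever the data are realizable. It is *$A$-computable* if it may query an oracle $A\subseteq\mathbb N$. We write $M_T$ for its number of mistakes in the first $T$ rounds.

We call $\mathcal C$ *computably learnable under full supervision* if some deterministic supervised learner, with no oracle, makes finitely many mistakes on every realizable sequence.

Two standard properties of oracles appear below: being *high* and having *PA degree*. Section 2 recalls them. The halting problem has both, and neither implies the other. The empty oracle has neither, so all our negative results apply to ordinary programs.

#### 1.2.2. REALIZABLE SETTING

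Our first result concerns finitely many labels.

**Theorem 1** *Let $3\le|\mathcal Y|<\infty$ and let $A$ be an oracle. Then the following dichotomy holds.*

- *If $A$ is high or of PA degree, then every class that is computably learnable under full supervision has a deterministic $A$-computable bandit learner making finitely many mistakes on every realizable sequence.*
- *Otherwise, there is a class of Littlestone dimension at most one, computably learnable under full supervision, for which every $A$-computable bandit learner fails as follows.*
  - *(a) If it is deterministic, it errs in every round of some realizable sequence.*
  - *(b) On some fixed realizable sequence, it makes infinitely many mistakes with positive probability.*
  - *(c) For every positive function $R(T)=o(\sqrt T)$, some realizable adversary forces $\limsup_T M_T/R(T)=\infty$ with probability at least $1/2$.*

The next theorem shows that (b) and (c) are sharp.

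**Theorem 2** *Let $|\mathcal Y|<\infty$ and let $\mathcal C$ be computably learnable under full supervision.*

- *Some computable randomized bandit learner satisfies $M_T=o(\sqrt T)$ almost surely against every realizable adversary.*
- *For every computable, nondecreasing, unbounded $R:\mathbb N\to\mathbb N$, some computable randomized bandit learner satisfies $M_T\le R(T)+O(1)$ almost surely on every fixed realizable sequence.*

With infinitely many labels, neither randomization nor a PA degree suffices.

**Theorem 3** *Let $\mathcal Y=\mathbb N$.*

- *If $A$ is high, then every class that is computably learnable under full supervision has a deterministic $A$-computable bandit learner making finitely many mistakes on every realizable sequence.*
- *There is a class, computably learnable with one mistake under full supervision, with the following property. If $A$ is not high and $\varepsilon>0$, then every $A$-computable randomized bandit learner errs in every round of some fixed realizable sequence with probability at least $1-\varepsilon$.*

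A class is *recursively enumerably representable* (RER) if it equals $\{c_0,c_1,\dots\}$ with $(j,x)\mapsto c_j(x)$ total and computable. For these classes, finiteness of the number of mistakes does transfer to bandit feedback (Corollary 10). Mistake bounds, however, can grow exponentially.

**Theorem 4** *Let $|\mathcal Y|=k\ge3$ and $d\ge1$. Consider the classes that have a computable deterministic supervised learner with mistake bound $d$.*

- *Each has a computable deterministic bandit learner with mistake bound $2(k-1)^d$.*
- *If $A$ is of PA degree, each has an $A$-computable deterministic bandit learner with mistake bound $4dk\ln k$.*
- *One of them, an RER class, has the following property. If $A$ is not of PA degree, then every $A$-computable randomized bandit learner makes more than $\lfloor(k-1)^{d/4}\rfloor-1$ mistakes in expectation on some fixed realizable sample.*

Thus, for three labels and any oracle, the worst-case bandit mistake bound is either linear or exponential in $d$.

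#### 1.2.3. AGNOSTIC SETTING

An agnostic learner has to answer on all data. This is enough to recover the equivalence.

**Theorem 5** *For every class $\mathcal C$, with $\mathcal Y$ finite or infinite, the following are equivalent.*

1. *$\mathcal C$ has a computable agnostic learner under bandit feedback.*
2. *$\mathcal C$ has a computable agnostic learner under full supervision.*
3. *There is a computable list of total functions such that every realizable sequence is consistent with one of them.*

### 1.3. Overview of the Techniques

#### 1.3.1. REALIZABLE SETTING

A bandit learner that wrongly predicts $0$ does not learn which nonzero label was correct. Our lower bounds for finitely many labels use this hidden information to say *how long it is safe to wait* for a computation.

In Theorem 1, the label $2$ certifies that a certain program is total, while the label $1$ certifies that the target has finite support. Either certificate suffices for learning. A learner that has seen neither must keep answering, and its answers form a list of total functions. If it always succeeded, this list would contain every computable set up to finite changes. Jockusch's theorem identifies the oracles that can produce such a list.

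In Theorem 4, the target depends on the first $t$ of $m$ computations, and its nonzero labels are hash values of $t$. A Ramsey-type property of the hash table lets a supervised learner settle after $O(\log_{k-1}m)$ mistakes. A bandit learner pays for each computation separately. To defeat all oracles not of PA degree with one class, we use a sequential version of the search argument of Jockusch (1989).

The first algorithm in Theorem 2 balances exploration against missed errors, as in apple tasting (Helmbold, Littlestone, and Long, 2000). The second uses a random threshold, in the spirit of the fireworks argument of Rumyantsev and Shen (2014).

#### 1.3.2. AGNOSTIC SETTING

We extract a list of total functions from the most likely predictions of a supervised learner. We then treat the list as a set of experts, following Hanneke, Shaeiri, and Wang (2025).

### 1.4. Organization

Section 2 gives the definitions and the results that we quote. Section 3 proves Theorems 1–4, and Section 4 proves Theorem 5. Section 5 lists open questions.

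## 2. Notations, Definitions, and Preliminaries

**Model Setting.** A concept class is a nonempty set $\mathcal C\subseteq\mathcal Y^{\mathbb N}$. Finite objects are coded by natural numbers, and $\varphi_0,\varphi_1,\dots$ is a standard numbering of the partial computable functions.

A *sample* is a finite sequence of examples $(x,y)$. It is *realizable* if some concept is consistent with it. An infinite sequence is realizable if all its prefixes are. A *realizable adversary* chooses $(X_t,Y_t)$ as an arbitrary function of the earlier predictions, keeping the sequence realizable.

**Learners.** A learner is a Turing machine that, in round $t$, reads $X_t$, outputs $\hat Y_t\in\mathcal Y$, and then reads its feedback. The feedback is $Y_t$ under full supervision and $\mathbb I[\hat Y_t\ne Y_t]$ under bandit feedback. The machine keeps its memory between rounds, and a randomized learner also tosses fair coins.

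To be a learner *for $\mathcal C$*, the machine must produce all its predictions with probability one on every realizable sample.

For a computable deterministic supervised learner, let $h_\sigma(x)$ be its prediction on $x$ after the sample $\sigma$. The map $(\sigma,x)\mapsto h_\sigma(x)$ is partial computable. If $\sigma$ is realizable, then $h_\sigma$ is total, because any instance may come next.

**Approximating Probabilities.** Suppose that an $A$-computable learner completes a given finite run with probability one. Given a rational $a>0$, we can use $A$ to enumerate coin outcomes on which the run completes, until their measure exceeds $1-a$. For an event of probability $p$ determined by the predictions, the enumerated outcomes in the event have a rational measure $\tilde p$ satisfying

$$\tilde p\le p\le\tilde p+a. \tag{1}$$

This procedure is uniform in the run and in $a$.

**Lists and Oracles.** An *$A$-computable list* is a sequence of total functions $g_0,g_1,\dots$ such that $(j,x)\mapsto g_j(x)$ is $A$-computable. It *covers* $\mathcal C$ if every realizable sequence is consistent with some $g_j$.

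An oracle $A$ is *high* if $A'\ge_T\emptyset''$. It is *of PA degree* if it computes a complete consistent extension of Peano arithmetic. Equivalently, every partial computable function into a finite set has a total $A$-computable extension into that set.

**Theorem 6 (Known facts)**

1. *(Martin, 1966.) $A$ is high if and only if it computes a function $f$ such that every total computable $g$ satisfies $g(x)\le f(x)$ for all large $x$.*
2. *(Jockusch, 1972.) If an $A$-computable list contains every total computable $\{0,1\}$-valued function, then $A$ is high or of PA degree.*
3. *(Jockusch and Soare, 1972; Jockusch, 1989.) If $A$ is not of PA degree, then every bounded total $A$-computable $f$ satisfies $f(n)=\varphi_n(n)$ for some $n$.*

We also use Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Theorem 12.15). Let $E_t$ be adapted events with conditional probabilities $p_t$ given the past. Almost surely, if $\sum_t p_t<\infty$ then finitely many $E_t$ occur, and otherwise $\sum_{t\le T}\mathbb I[E_t]\sim\sum_{t\le T}p_t$.

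## 3. Realizable Setting

### 3.1. Oracles that Restore the Equivalence

We begin with the standard locking argument.

**Lemma 7** *Suppose that a deterministic supervised learner for $\mathcal C$ makes finitely many mistakes on every realizable sequence. Then every realizable sequence $S$ is consistent with $h_\sigma$ for some realizable sample $\sigma$.*

**Proof** Suppose not. Starting from the empty sample, repeatedly append to $\sigma$ an example of $S$ on which $h_\sigma$ is wrong. The resulting infinite sequence is realizable, and the learner errs in each of its rounds. ∎

**Proof of the first bullets of Theorems 1 and 3** It suffices to find an $A$-computable list that covers $\mathcal C$. The bandit learner then follows $g_0$ until it errs, then $g_1$, and so on, as in Hanneke, Shaeiri, and Wang (2025). By Lemma 7, a list covers $\mathcal C$ if it contains $h_\sigma$ for every realizable $\sigma$.

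If $A$ is high, take $f$ from Theorem 6(1). Let $g_{e,s}(x)=\varphi_e(x)$ if this computation returns a label within $f(x)+s$ steps, and let $g_{e,s}(x)=0$ otherwise. The running time of a total program is a total computable function. Hence this list contains every total computable function into $\mathcal Y$.

If $A$ is of PA degree and $\mathcal Y$ is finite, a total $A$-computable extension of $(\sigma,x)\mapsto h_\sigma(x)$ gives the list. ∎

### 3.2. Failure with Three Labels

**Proof of the second bullet of Theorem 1** Let $A$ be neither high nor of PA degree. Let $B_0,B_1,\dots$ enumerate the randomized machines with oracle $A$, run under bandit feedback.

*The class.* Regard instances as triples $(i,e,u)$, and call $\{(i,e,u):u\in\mathbb N\}$ the *column* $(i,e)$. A *binary sample* in a column consists of distinct instances of that column with labels in $\{0,1\}$. The concept $c_{i,e}$ is zero outside column $(i,e)$. Inside the column, it is given by the first applicable rule:

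1. If $B_i$ fails with positive probability to complete its run on some binary sample in the column, fix one such sample. Let $c_{i,e}$ agree with it and be zero elsewhere.
2. If $\varphi_e$ is total and $\{0,1\}$-valued, let $c_{i,e}(i,e,u)=2\varphi_e(u)$.
3. Otherwise, let $c_{i,e}$ be zero.

Let $\mathcal C=\{c_{i,e}:i,e\in\mathbb N\}$. One example with a nonzero label determines the concept, so the Littlestone dimension is at most one.

*Full supervision.* Until it sees the label $2$, the learner repeats known labels on old instances and predicts $0$ on new ones. Once it sees the label $2$ in column $(i,e)$, it predicts according to rule 2. On realizable data $\varphi_e$ is then total, so the learner always answers.

An all-zero sequence causes no mistakes. Every other realizable sequence is consistent with a single concept. This concept either has finite support or causes just one mistake. Thus $\mathcal C$ is computably learnable under full supervision.

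*A list extracted from a bandit learner.* Let $B_i$ be a learner for $\mathcal C$. Rule 1 cannot apply in any column $(i,e)$, since it would make a failing sample realizable. So $B_i$ almost surely completes its run on every binary sample in these columns.

Take a binary sample $\sigma$ in column $(i,e)$, a set $E\subseteq\mathcal Y^{|\sigma|}$, and a rational $a>0$. For an instance $x=(i,e,u)$ not in $\sigma$, define

$$p(\sigma,E,x)=\Pr\big[\text{the predictions of }B_i\text{ on }\sigma\text{ lie in }E,\text{ and it next predicts a nonzero label on }x\big].$$

Compute $\tilde p$ as in (1) and put $g_{e,\sigma,E,a}(u)=\mathbb I[\tilde p\ge a]$. If $x$ occurs in $\sigma$, let this value be $0$.

These functions and their finite modifications form an $A$-computable list. By Theorem 6(2), the list omits some total $\{0,1\}$-valued $\varphi_e$. Fix this $e$, and let $c=c_{i,e}$, which is given by rule 2. The function $\varphi_e$ differs from each $g_{e,\sigma,E,a}$ infinitely often. Hence, for every $(\sigma,E,a)$, there is a new instance $x$ in the column such that

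$$\big(c(x)=0\text{ and }p(\sigma,E,x)\ge a\big)\qquad\text{or}\qquad\big(c(x)=2\text{ and }p(\sigma,E,x)<2a\big). \tag{2}$$

In the second case we call $x$ a *mark*.

*Blind runs.* The adversaries below label by $c$ and choose instances using (2). They take $\sigma$ to be the sample played so far, with each label $2$ replaced by $1$.

Call a sequence of predictions *blind* if it equals $0$ on every mark. Along a blind sequence, replacing $2$ by $1$ changes no feedback. Therefore, if $E$ consists of blind sequences, $p(\sigma,E,x)$ is also the probability of the corresponding event under the true labels.

*(a)* Let $E$ contain only the predictions made so far, and take $a=1/2$. For a deterministic learner, $p\in\{0,1\}$. By (2), the learner either predicts a nonzero label when the truth is $0$, or predicts $0$ on a mark. In both cases it errs and stays blind.

*(b)* Let $E$ consist of all blind sequences, and take $a=2^{-n-3}$, where $n\ge0$ is the number of marks so far. This defines a fixed sequence of examples.

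If the sequence has finitely many marks, then every sufficiently late round is a mistake with probability at least some constant $a>0$. Infinitely many mistakes then occur with probability at least $a$.

If it has infinitely many marks, the probability of ever ceasing to be blind is at most $\sum_{n\ge0}2^{-n-2}=1/2$. A run that stays blind errs on every mark.

*(c)* Since $R(T)=o(\sqrt T)$, we can choose positive integers $m_1\le m_2\le\cdots$ such that $T_n=4^{n+4}m_n^2$ satisfies $R(T_n)\le m_n/n$. Put $\theta_n=2^{-n-4}/m_n$.

The adversary works in stages $n=1,2,\dots$. Stage $n$ ends when the learner has made $m_n$ mistakes in it. If the learner ceases to be blind, the stages stop, and the adversary continues with arbitrary examples labeled by $c$.

In a round of stage $n$, let $E$ contain only the predictions made so far, and let $\pi>0$ be their probability. Apply (2) with a rational $a\in[\theta_n\pi,2\theta_n\pi]$. Given the past, a nonzero prediction has probability at least $\theta_n$ if the label is $0$, and less than $4\theta_n$ on a mark. This has two consequences.

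- Stage $n$ contains at most $m_n$ marks, so blindness is lost in it with probability at most $4\theta_nm_n=2^{-n-2}$.
- Each round of stage $n$ is a mistake with conditional probability at least $\theta_n$, so its expected length is at most $m_n/\theta_n$. By Markov's inequality, its length exceeds $4^{n+3}m_n^2$ with probability at most $2^{-n-2}$.

With probability at least $1/2$, none of these events occurs. Then, for every $n$, stage $n$ is complete by time $T_n$, and $M_{T_n}\ge m_n\ge nR(T_n)$. ∎

### 3.3. What Randomization Achieves

**Proof of Theorem 2** Let $k=|\mathcal Y|$. Both learners maintain a sample $\sigma$, initially empty. In each round they either predict $h_\sigma(X_t)$ or *explore*, which means predicting a uniformly random label. If an exploratory prediction is correct and differs from $h_\sigma(X_t)$, they append the example to $\sigma$. We call this an *update*.

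The sample $\sigma$ is always realizable, so $h_\sigma$ is total. The supervised learner errs on every example of $\sigma$, so every run has finitely many updates.

*Adaptive adversaries.* Let $D_t$ count the mistakes in non-exploring rounds before $t$. In round $t$, explore with probability

$$\varepsilon_t=\min\{1/2,\ (D_t+1)/t\}.$$

Let $U_t=\mathbb I[h_\sigma(X_t)\ne Y_t]$. The conditional probability of an update is $\varepsilon_tU_t/k$. Lévy's theorem therefore gives $\sum_t\varepsilon_tU_t<\infty$ almost surely.

Suppose that mistakes in non-exploring rounds occur at infinitely many times $t_1<t_2<\cdots$. Then $U_{t_j}=1$ and $\varepsilon_{t_j}=\min\{1/2,j/t_j\}$, so $\sum_j j/t_j<\infty$. It follows that

$$\frac{i^2}{t_i}\le4\sum_{i/2\le j\le i}\frac{j}{t_j}\longrightarrow0.$$

Thus $D_T=o(\sqrt T)$, and this also holds if there are finitely many such mistakes. Consequently $\sum_{t\le T}\varepsilon_t=o(\sqrt T)$. By Lévy's theorem again, there are almost surely $o(\sqrt T)$ exploring rounds. Hence $M_T=o(\sqrt T)$.

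*Fixed sequences.* Compute $T_1<T_2<\cdots$ with $R(T_n)\ge n^2$, and call $[T_n,T_{n+1})$ block $n$. Before $T_1$, follow $h_\sigma$. For each block, independently draw $I_n\in\{0,\dots,n\}$ with $\Pr[I_n\le i]=2^{i-n}$. Follow $h_\sigma$ until it has made $I_n$ mistakes in the block, and explore for the rest of the block.

Fix a realizable sequence, and a sample $\sigma$ that is the final sample with positive probability. There are countably many such samples. Let $d_n$ be the number of rounds of block $n$ in which $h_\sigma$ is wrong. This number is not random.

If block $n$ starts with sample $\sigma$, it contains an update with conditional probability at least $\Pr[I_n<d_n]/k$. Lévy's theorem, on the event that $\sigma$ is final, shows that $\sum_n\Pr[I_n<d_n]<\infty$. The distribution of $I_n$ also gives

$$\Pr[I_n\le d_n]\le2\Pr[I_n<d_n]+2^{-n}.$$

So almost surely $d_n<I_n\le n$ for all large $n$. When $\sigma$ is final, all late blocks thus have no exploration and fewer than $n$ mistakes. For $T$ in block $n$, we obtain $M_T\le n^2+O(1)\le R(T)+O(1)$. ∎

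### 3.4. Infinitely Many Labels

**Proof of the second bullet of Theorem 3** Use a computable pairing with $\langle e,y\rangle\ge y$. Let $\mathcal C$ consist of the concepts

$$c_e(x)=\langle e,\varphi_e(x)\rangle,\qquad\varphi_e\text{ total}.$$

The first label reveals $e$, so one mistake suffices under full supervision.

Let $B$ be an $A$-computable bandit learner for $\mathcal C$. Its *negative run* on a finite sequence of instances is the run in which every prediction is declared wrong.

Every negative run completes almost surely. Otherwise, for some fixed finite sequence of predictions, $B$ would with positive probability make these predictions and then never answer. Choose a total $\varphi_e$ such that $e$ is not the first coordinate of any of them. The same failure then occurs on the sample labeled by $c_e$, a contradiction.

Given a finite sequence of instances $w$, a rational $a>0$, and an instance $x$, consider the negative run on $w$ followed by $x$. By the procedure behind (1), we can $A$-compute a number $g_{w,a}(x)$ that the last prediction exceeds with probability at most $a$. The functions $g_{w,a}$ form an $A$-computable list $g_0,g_1,\dots$.

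Suppose that every total computable function were bounded everywhere by some $g_j$. Then $x\mapsto\max_{j\le x}g_j(x)$ would show that $A$ is high, by Theorem 6(1). As $A$ is not high, some total $\varphi_e$ exceeds each $g_{w,a}$ somewhere.

Choose $x_t$ recursively so that $\varphi_e(x_t)>g_{w,a}(x_t)$ for $w=(x_1,\dots,x_{t-1})$ and a positive rational $a\le\varepsilon2^{-t}$. Label this sequence by $c_e$. Up to its first correct prediction, the true run of $B$ coincides with the negative run. Hence the first correct prediction occurs in round $t$ with probability at most $\varepsilon2^{-t}$. Summing over $t$ completes the proof. ∎

### 3.5. The Exponential Price in Mistake Bounds

Throughout this subsection, $q=k-1$.

**Proof of the first two bullets of Theorem 4** Both learners maintain a finite collection of samples, initially containing only the empty sample. To *split* $\sigma$ after a wrong prediction $\hat Y_t=h_\sigma(X_t)$ is to replace it by its $q$ extensions by $(X_t,y)$ with $y\ne\hat Y_t$.

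Call a sample *genuine* if it is a subsequence of the true examples and the supervised learner errs on each of its examples. A genuine sample has length at most $d$, and splitting it produces another genuine sample. So the collection always contains one.

Without an oracle, run the computations $h_\sigma(X_t)$ in parallel and predict the first answer. One of them halts, because a genuine sample is realizable. After a mistake, split the sample that answered, and discard samples longer than $d$. Each mistake removes a node of a $q$-ary tree of depth $d$. Hence there are at most $1+q+\dots+q^d\le2q^d$ mistakes.

With an oracle of PA degree, extend $(\sigma,x)\mapsto h_\sigma(x)$ to a total function and use the weighted vote of Auer and Long (1999) and Long (2017). Give $\sigma$ weight $k^{-2|\sigma|}$, predict a label of largest total weight, and after a mistake split all samples that voted for it. Each mistake multiplies the total weight by at most

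$$1-\frac1k\Big(1-\frac q{k^2}\Big)\le1-\frac1{2k}.$$

The total weight starts at $1$ and stays at least $k^{-2d}$. So there are at most $4dk\ln k$ mistakes. ∎

For the lower bound, put $m=\lfloor q^{d/4}\rfloor$. We obtain the hash table from the counting argument used by Erdős (1947) for Ramsey numbers.

**Lemma 8** *There is an $m\times m$ matrix $W$ with entries in $\{1,\dots,q\}$ that has no distinct rows $s_1,\dots,s_d,t$ and distinct columns $u_1,\dots,u_d$ satisfying*

$$W(s_i,u_j)=W(t,u_j)\qquad\text{for all }1\le j\le i\le d.$$

**Proof** Choose the entries independently and uniformly. A given choice of rows and columns satisfies the equations with probability $q^{-d(d+1)/2}$. The number of choices is at most $m^{2d+1}\le q^{d(2d+1)/4}<q^{d(d+1)/2}$. ∎

**The class.** Let $b=2m^3$. Let $\psi(n)=\varphi_n(n)$ if this value is defined and less than $b$, and leave $\psi(n)$ undefined otherwise.

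Instances are triples $(\mathbf n,u,j)$, where $\mathbf n=(n_1,\dots,n_m)\in\mathbb N^m$, the *level* $u$ lies in $\{1,\dots,m\}$, and $0\le j<b$. Whenever $0\le t\le m$ and $\psi(n_1),\dots,\psi(n_t)$ are all defined, the class contains the concept

$$c_{\mathbf n,t}(x)=\begin{cases}W(t,u)&\text{if }x=(\mathbf n,u,\psi(n_u))\text{ for some }u\le t,\\0&\text{otherwise.}\end{cases}$$

We call $(\mathbf n,u,\psi(n_u))$ the *mark* of level $u$. The class is RER, since a concept can be listed as soon as its $t$ computations halt.

**Lemma 9** *This class has a computable deterministic supervised learner with mistake bound $d$.*

**Proof** Predict $0$ until the first mistake, which reveals $\mathbf n$. Suppose that the mistakes so far occurred at levels $u_1,\dots,u_i$, with true labels $y_1,\dots,y_i$. Let $s_i$ be the least $s\ge\max_{j\le i}u_j$ such that $W(s,u_j)=y_j$ for all $j\le i$. Wait for $\psi(n_1),\dots,\psi(n_{s_i})$, and predict with $c_{\mathbf n,s_i}$.

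Consider a sample consistent with $c_{\mathbf n,t}$. We claim that every mistake occurs at a mark of this concept. This is clear for the first mistake. If it holds for the first $i$, then $t$ satisfies the conditions defining $s_i$. So $s_i$ exists, $s_i\le t$, and the wait ends. The support of $c_{\mathbf n,s_i}$ is then contained in that of $c_{\mathbf n,t}$, so the next mistake is again at a mark.

The concept $c_{\mathbf n,s_i}$ is correct on the first $i$ mistaken examples. If there is a further mistake, its level is therefore new, and $s_i<s_{i+1}\le t$. Thus $d+1$ mistakes would give rows $s_1<\dots<s_d<t$ and columns $u_1,\dots,u_d$ forbidden by Lemma 8. ∎

**Proof of the third bullet of Theorem 4** Suppose that $A$ is not of PA degree, and that an $A$-computable bandit learner $B$ makes at most $m-1$ mistakes in expectation on every realizable sample.

When $\psi(n_1),\dots,\psi(n_t)$ are defined, let $w(\mathbf n,t)$ be the sequence of instances that lists

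$$(\mathbf n,u,0),\ (\mathbf n,u,1),\ \dots,\ (\mathbf n,u,\psi(n_u))$$

for $u=1,\dots,t$ in turn. Each level ends with its mark.

*Finding a position where $B$ predicts zero.* Suppose that $\psi(n_1),\dots,\psi(n_{u-1})$ are defined. Run $B$ on $w(\mathbf n,u-1)$ followed by $(\mathbf n,u,0),\dots,(\mathbf n,u,b-1)$, with labels from $c_{\mathbf n,u-1}$.

This sample is realizable, and its last $b$ labels are zero. So for some $j<b$, the probability of a nonzero prediction on $(\mathbf n,u,j)$ is at most $(m-1)/b$. Using (1) with $a=1/b$, we can find a $j$ for which it is at most $m/b$. Call this position $F_u(\mathbf n)$.

The function $F_u$ is partial $A$-computable. It is defined whenever $\psi(n_1),\dots,\psi(n_{u-1})$ are.

*Placing every mark at such a position.* We prove the following by induction on $u=0,\dots,m$. There is a total $A$-computable map that takes $(n_{u+1},\dots,n_m)$ and returns $(n_1,\dots,n_u)$ such that

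$$F_v(\mathbf n)=\psi(n_v)\qquad\text{for all }v\le u, \tag{3}$$

with both sides defined.

For $u=0$ there is nothing to prove. For the inductive step, fix $(n_{u+1},\dots,n_m)$. Given any $n_u$, obtain $(n_1,\dots,n_{u-1})$ from the previous map, and put $f(n_u)=F_u(\mathbf n)$. By (3) for $u-1$, the function $f$ is total. It is also $A$-computable, with values less than $b$. By Theorem 6(3), some $n_u$ satisfies $f(n_u)=\psi(n_u)$. A parallel search finds such an $n_u$, uniformly in $(n_{u+1},\dots,n_m)$. This completes the induction.

*The hard sample.* Take $\mathbf n$ satisfying (3) with $u=m$. Run $B$ on $w(\mathbf n,m)$, with labels from $c_{\mathbf n,m}$.

If $B$ predicts $0$ on the first $u-1$ marks, then its feedback before the $u$-th mark is the same as in the run defining $F_u(\mathbf n)$. Hence its first nonzero prediction on a mark occurs at level $u$ with probability at most $m/b$.

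With probability at least $1-m^2/b$, it therefore predicts $0$ on all $m$ marks. Its expected number of mistakes is at least $m(1-m^2/b)=m-\tfrac12$, a contradiction. ∎

## 4. Agnostic Setting

We use the agnostic model of Hanneke, Shaeiri, and Wang (2025). The adversary adaptively chooses triples $(X_t,Y_t,Y_t^*)$, subject only to $(X_t,Y_t^*)_{t\ge1}$ being realizable. Feedback concerns $Y_t$ alone. A *computable agnostic learner* is a randomized machine that almost surely completes its run on every sample and, against every adversary, satisfies

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}\Big(\mathbb I[\hat Y_t\ne Y_t]-\mathbb I[Y_t^*\ne Y_t]\Big)\le0. \tag{4}$$

**Proof of Theorem 5** Statement 1 implies statement 2, because the true label determines the bandit feedback.

*Statement 2 implies statement 3.* Fix a computable agnostic supervised learner. For a sample $\sigma$, a prediction sequence $\mathbf z\in\mathcal Y^{|\sigma|}$, and an instance $x$, let $p(y)$ be the probability that the learner predicts $\mathbf z$ on $\sigma$ and then $y$ on $x$.

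Given a rational $a>0$, the procedure behind (1) computes approximations $\tilde p(y)$ for all $y$ at once, and only finitely many are nonzero. Let $g_{\sigma,\mathbf z,a}(x)$ be the least maximizer of $\tilde p$. These functions form a computable list.

Suppose that a realizable sequence $S$ is consistent with none of them. Consider an adversary with $Y_t^*=Y_t$ that acts as follows. After the sample $\sigma$ and predictions $\mathbf z$ of probability $\pi>0$, it takes a positive rational $a\le\pi/3$. It then plays an example $(x,y)$ of $S$ for which $y'=g_{\sigma,\mathbf z,a}(x)$ differs from $y$. We have

$$p(y)\le\tilde p(y)+a\le p(y')+a\qquad\text{and}\qquad p(y)+p(y')\le\pi.$$

Hence $p(y)\le2\pi/3$. Every round is a mistake with conditional probability at least $1/3$, which contradicts (4).

*Statement 3 implies statement 1.* With $N$ arms, horizon $H$, and confidence $\delta$, the algorithm Exp3.P of Auer, Cesa-Bianchi, Freund, and Schapire (2002) has regret at most $5.15\sqrt{HN\ln(N/\delta)}$ with probability at least $1-\delta$ against adaptive adversaries (Bubeck and Cesa-Bianchi, 2012, Theorem 3.2). Its sampling probabilities are computable from its history, so it can be implemented with fair coins.

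For $n=2,3,\dots$, run it for $n^3$ rounds with $\delta=n^{-2}$, using the first $n$ functions of the list as arms. By the Borel–Cantelli lemma, almost surely the regret in run $n$ is $O(n^2\sqrt{\log n})$ for all large $n$. During run $n$ we have $T=\Theta(n^4)$, and the unfinished run contributes at most $n^3$. So almost surely the regret is $o(T)$ against every function in the list.

On every run of the game, one of these functions equals $Y_t^*$ at $X_t$ for all $t$. The average regret is bounded, so Fatou's lemma gives (4). ∎

The same condition explains why the classes in Theorems 1 and 3 cannot be RER.

**Corollary 10** *If an RER class is computably learnable under full supervision, then it has a computable deterministic bandit learner making finitely many mistakes on every realizable sequence. It also has a computable agnostic bandit learner.*

**Proof** The realizable samples can be computably enumerated, so the corresponding functions $h_\sigma$ form a computable list. By Lemma 7, this list covers the class. Apply the enumeration learner of Section 3.1 and Theorem 5. ∎

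## 5. Conclusion, Discussion, and Future Directions

For abstract learners, the true label is no more useful for universal learnability than one bit of feedback. For programs it is more useful, because it can certify that a computation will halt. In the realizable setting, the oracles that make up for its absence are as follows.

| Labels | Guarantee to be preserved | Oracles that preserve it |
|---|---|---|
| Two | Any | All |
| Finitely many, at least three | Finitely many mistakes | Exactly those that are high or of PA degree |
| Infinitely many | Finitely many mistakes | Exactly the high ones |
| Finitely many, at least three | A mistake bound linear in $d$ | Exactly those of PA degree |

Two questions remain open.

- The exponent in Theorem 4 lies between $d/4$ and $d$. What is its true value? A matrix larger than the one in Lemma 8 would directly improve the lower bound.
- Theorem 5 characterizes the classes with computable agnostic bandit learners. Is there a comparable structural characterization in the realizable setting?
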